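# Minimax Calibrated Fairness in Dueling Bandits with Unrestricted Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study calibrated fairness in dueling bandits under the Plackett–Luce model. Each of $K$ arms should be shown with the probability that it is the best, and the learner observes only the winners of the pairs it shows. Liu et al. (2017) obtained fairness regret $\widetilde O(K^{4/3}T^{2/3})$ over $T$ rounds and left lower bounds and contexts open. We prove a lower bound of $\Omega(\sqrt{KT})$ for $T\ge K$ and give an algorithm with regret $O(\sqrt{KT}+K\log^2K)$. A second algorithm satisfies their smooth fairness constraint with no additive slack and has regret $\widetilde O(K^2\sqrt T)$. With adversarial contexts and a finite model class $\mathcal F$, the minimax regret is $\Theta(\min\{T,\sqrt{KT\log|\mathcal F|}\})$. We also determine the minimax rate when exposure must follow a power $\gamma<1$ of the weights, and show that it is polynomially worse than $\sqrt T$. None of these bounds depends on the ratio of the largest weight to the smallest.

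## 1 Introduction

In a dueling bandit, a learner shows two arms in each round and observes which one wins [14]. Being shown is often valuable to the arm itself. An employer who interviews two candidates gives both an opportunity, and a platform that displays two products gives both an audience. Standard algorithms eventually give all of this exposure to one arm, however narrow its lead.

*Calibrated fairness*, introduced by Liu et al. [6], asks that each arm be shown with the probability that its realized quality is the highest. The *fairness regret* is the cumulative total variation distance from this target. For Plackett–Luce duels, Liu et al. give an algorithm with regret $\widetilde O(K^{4/3}T^{2/3})$, which to our knowledge remains the best bound. They list lower bounds on fairness regret, and the extension to contexts, as open directions.

The target depends on all the weights, whereas a duel carries information about a single ratio. Suppose that one arm holds half of the target mass and $K-1$ equal arms share the rest. Duels among the weak arms say nothing about their total mass, and a weak arm beats the strong one only once in $K$ attempts. Moreover, the learner cannot choose informative pairs freely, because every departure from the target is charged.

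**Main contributions.** We resolve both open directions for dueling feedback.

- Without contexts, the minimax regret is $\Theta(\sqrt{KT})$ once $T\ge K\log^4(2K)$. We determine it within a factor $O(\log 2K)$ for every $T$ (Theorems 1 and 3). Thus learning all $K$ weights costs essentially no more than distinguishing two known instances.
- The algorithm of [6] also satisfies a per-round smoothness constraint with positive slack. We satisfy it with zero slack and regret $\widetilde O(K^2\sqrt T)$ (Theorem 4). Up to logarithms, this improves their bound whenever that bound is smaller than $T$.
- With adversarial contexts, we reduce the problem to online prediction under the logarithmic loss. For finite classes the resulting bound is tight up to a constant (Theorems 1 and 6).
- For targets proportional to the $\gamma$-th power of the weights, the optimal exponent of $T$ is $\max\{1/2,\,1/(1+\gamma)\}$. Calibrated fairness, $\gamma=1$, is exactly the point of transition.

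## 2 Related work

The problem combines fair allocation with estimation from pairwise comparisons.

**Fair exposure.** Wang et al. [13] make exposure proportional to a function of the mean reward. They obtain $\widetilde O(\sqrt{KT})$ fairness regret from numerical rewards when that function is Lipschitz and bounded away from zero. Chen et al. [1] extend this to semi-bandits with delays. Both bound the distance to the target by confidence widths weighted by the learner's own selection probabilities, and we use this device in Theorem 4. Pedramfar and Ravanbakhsh [8] track a softmax target, also from numerical rewards.

**Estimation from comparisons.** Standard error bounds for this model [7, 12] deteriorate with the range of the weights. Our estimator of ratios between groups uses the detailed balance identity behind Rank Centrality [7]. The champion scan in Algorithm 1 follows Falahatgar et al. [3]. Grouping items of similar weight and linking the groups by a forest also appears in Chierichetti et al. [2], where the choice of pairs is not charged.

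**Contextual duels.** Reductions from decision making to online estimation are developed in [4, 5], and for reward regret in dueling bandits in [11]. Section 5 follows this scheme. It fits the likelihood equations of Zermelo [15] under a sampling distribution determined by their own solution.

What is new here is a sampling design that achieves the optimal estimation error while staying close to the unknown target, together with an inequality that converts prediction error into fairness regret with no dependence on the range of the weights.

## 3 Fair Dueling Bandits with Unrestricted Weights

There are $K\ge2$ arms with unknown weights $\nu_a>0$, and a known horizon $T$. In round $t$ the learner uses the history to choose a distribution on $[K]^2$, with marginals $\pi_t^{1}$ and $\pi_t^{2}$. It draws a pair $(A_t,B_t)$ and observes the winner. Independently of the past, $a$ beats $b$ with probability
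$$P_{ab}=\frac{\nu_a}{\nu_a+\nu_b}.$$
As usual, $A_t=B_t$ is allowed and yields no information.

This model arises when the quality of arm $a$ is $\log\nu_a$ plus independent Gumbel noise. The probability that $a$ has the highest quality is then $\nu_a/\sum_b\nu_b$. We consider the targets
$$p_a=\frac{\nu_a^\gamma}{\sum_b\nu_b^\gamma},\qquad\gamma>0 .$$
Calibrated fairness is the case $\gamma=1$. General $\gamma$ gives the Gibbs policies of KL-regularized preference learning with a uniform reference policy [9].

In the *contextual* problem, the learner first sees a context $x_t$ chosen by an adaptive adversary. The weights are $\nu_a=f^*(x_t,a)$, where $f^*$ is an unknown member of a known class $\mathcal F$ of positive functions. Let $p_t$ be the target in round $t$, and write $\mathrm{TV}(p,\pi)=\sum_a(p_a-\pi_a)_+$. We apply the fairness regret of [6] to the worse of the two positions:
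$$\mathrm{FR}_T=\sum_{t=1}^T\max\{\mathrm{TV}(p_t,\pi_t^1),\ \mathrm{TV}(p_t,\pi^2_t)\}.$$

We begin with the lower bound. All proofs are in Appendix A.

**Theorem 1.** *Let $1\le N\le T$ and $\gamma>0$. There are a class $\mathcal F$ of size $2^N$ on $N$ contexts and a fixed context sequence such that every learner has, for some $f^*\in\mathcal F$,*
$$\mathbb E[\mathrm{FR}_T]\ge\begin{cases}\frac1{96}\min\{T,\ \sqrt{K^{1/\gamma}TN}\},&\gamma\ge1,\\[2pt] c_\gamma\min\{T,\ (KT)^{1/(1+\gamma)}N^{\gamma/(1+\gamma)}\},&\gamma<1,\end{cases}$$
*where $c_\gamma>0$ depends only on $\gamma$. In particular, calibrated fairness without contexts costs at least $\frac1{96}\min\{T,\sqrt{KT}\}$.*

**Remark 2.** For $\gamma\ge1$, the bound also holds if only one marginal, or the average of the two, is charged. Our rates for calibrated fairness therefore do not depend on this convention.

## 4 Algorithms for Context-free Duels

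In this section $\gamma=1$ and there are no contexts.

### 4.1 FD-Tree Algorithm

Algorithm 1 first divides the arms into groups of comparable weight. It then learns the profile of the weights inside each group, and the ratios between groups along a tree.

The tree is determined by the group sizes. Except at the root, no group has a descendant of twice its size or more. This prevents an error made on a small group from spreading to a large mass. Each group also has at most two children in each dyadic size class, which keeps logarithms out of the leading term.

---

**Algorithm 1: FD-Tree**

**Grouping.** A *match* consists of $\lceil2\cdot10^4\log(2T)\rceil$ duels between two arms. Start with $U=[K]$. For $j=1,\dots,\lceil\log_8(KT)\rceil$, as long as $U\ne\emptyset$:

1. Scan $U$, starting with its first arm as champion. A challenger replaces the champion if it wins at least $60\%$ of a match against it.
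2. Match every other arm of $U$ against the final champion. Let $C_j$ contain the champion and the arms that win at least $10\%$. Remove $C_j$ from $U$.

Discard any arms left in $U$.

**Tree.** Put $K_j=|C_j|$, $\kappa_j=\lfloor\log_2K_j\rfloor$ and $\beta_j=\sqrt{K_j/K}$. For $j\ge2$, let $\mathrm{pa}(j)$ be the largest $i\le j-2$ with $\kappa_i\ge\kappa_j$, or $1$ if there is none. Put $\bar\omega_j=22\cdot8^{\mathrm{pa}(j)-j}$.

**Epochs.** Let $q$ be uniform on the retained arms and let $c=1/4000$. For $n=K,2K,4K,\dots$, put $\varepsilon=\sqrt{K/n}$ and $\hat M_j=q(C_j)$. In each of $n$ rounds, independently choose one of the following options.

- *Inner duel of $j$*, with probability $\rho_j=c\,(\hat M_j+\varepsilon K_j/K+\varepsilon\mathbf 1\{j=1\})$. Draw both arms independently and uniformly from $C_j$.
- *Link duel of $j\ge2$*, with probability $r_j=c\,\beta_j(\min\{\hat M_i,\hat M_j\}+2^{-i}\varepsilon)$, where $i=\mathrm{pa}(j)$. Draw $A\in C_i$ and $B\in C_j$ independently and uniformly, and show them in random order.
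- Otherwise, draw both arms independently in proportion to $(q-w)_+$. Here $w_a$ is the total probability that an inner or link duel is chosen and places $a$ first.

**Update after each epoch**, using only that epoch's data:

1. For each group, run projected stochastic gradient descent on the logistic loss of its inner duels. Start at $0$, use step size $250K_j/t$ at step $t$, and project onto $\Theta_j=\{\theta\in[-\log22,\log22]^{C_j}:\sum_a\theta_a=0\}$. From the last iterate, set $\hat u_a=K_je^{\theta_a}/\sum_{b\in C_j}e^{\theta_b}$.
2. Over the link duels of $j$, let $X_j$ be the average of $\hat u_A\mathbf 1\{B\text{ wins}\}$ and $V_j$ the average of $\hat u_B\mathbf 1\{A\text{ wins}\}$. Empty averages are $0$. Set $\hat\omega_j=\min\{\bar\omega_j,\ X_j/\max(V_j,1/4)\}$.
3. Set $\hat\lambda_1=1$, $\hat\lambda_j=\hat\omega_j\hat\lambda_{\mathrm{pa}(j)}$, and $q_a\propto\hat\lambda_j\hat u_a$ for $a\in C_j$.

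---

**Theorem 3.** *There is an absolute constant $C$ such that, for all positive weights, FD-Tree satisfies*
$$\mathbb E[\mathrm{FR}_T]\le C\big(\sqrt{KT}+K\log^2(2K)\big).$$

The algorithm runs in polynomial time. Since $\mathrm{FR}_T\le T$ and $\min\{T,K\log^2(2K)\}\le\sqrt{KT}\log(2K)$, it is within a factor $O(\log 2K)$ of Theorem 1 at every horizon.

### 4.2 FD-Gap Algorithm

Liu et al. call a learner *$(\epsilon_1,\epsilon_2,\delta)$-smooth fair* if, with probability at least $1-\delta$,
$$|\pi_{t,a}-\pi_{t,b}|\le\epsilon_1d_{ab}+\epsilon_2\qquad\text{for all }t,a,b,$$
where $d_{ab}$ is the total variation distance between the quality distributions of $a$ and $b$. Their algorithm has $\epsilon_1=2$ and $\epsilon_2>0$. FD-Tree does not enforce this constraint. Our second algorithm does, by treating arms differently only to the extent that the data certify.

For a nonempty proper subset $S$ of $[K]$, define the gap
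$$g_q(S)=\Big(\min_{a\in S}q_a-\max_{b\notin S}q_b\Big)_+ .$$
The sets with positive gap are nested, and $q=(\min_aq_a)\mathbf 1+\sum_Sg_q(S)\mathbf 1_S$.

---

**Algorithm 2: FD-Gap**

Put $\ell=\log(K^2T/\delta)$ and $\eta=\min\{1/2,\ K^2\ell/\sqrt T\}$. In each round:

1. Let $N_{ab}$ be the number of past duels between $a$ and $b$, and $\bar P_{ab}$ the fraction won by $a$. Let $\mathcal C$ be the set of positive probability vectors $q$ such that, for all $a\neq b$ with $N_{ab}\ge1$,
$$\Big|\sqrt{q_a/(q_a+q_b)}-\sqrt{\bar P_{ab}}\Big|\le\sqrt{\ell/N_{ab}}.$$
2. Put $g(S)=\inf_{q\in\mathcal C}g_q(S)$, or $g(S)=0$ if $\mathcal C$ is empty. Set $v=\sum_Sg(S)\mathbf 1_S$ and $\bar\pi=v+(1-\|v\|_1)\mathbf 1/K$.
3. Draw both arms independently from $\pi=(1-\eta)\bar\pi+\eta\mathbf 1/K$.

---

Only the at most $K-1$ sets with positive gap under any one member of $\mathcal C$ can contribute to $v$. Their coefficients can be computed by linear programming.

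**Theorem 4.** *Let $0<\delta\le1/T$. With probability at least $1-\delta$, FD-Gap satisfies $|\pi_{t,a}-\pi_{t,b}|\le|p_a-p_b|$ for all $t,a,b$. In particular, it is $(2,0,\delta)$-smooth fair. For an absolute constant $C$,*
$$\mathbb E[\mathrm{FR}_T]\le CK^2\sqrt T\,\log(KT/\delta).$$

The rate $K^{4/3}T^{2/3}$ is below $T$ only if $T>K^4$, and in that range $K^2\sqrt T<K^{4/3}T^{2/3}$.

## 5 Algorithm for Contextual Duels

We now allow contexts and any $\gamma>0$. Put $s=1/\gamma$ and $\bar s=\max\{1,s\}$. The learner has access to an online forecaster.

**Assumption 5.** Given the history and $x_t$, the forecaster outputs $\hat P_{ab}\in(0,1)$ with $\hat P_{ab}+\hat P_{ba}=1$. On the duels played, its expected cumulative logarithmic loss exceeds that of $f^*$ by at most a known $\Lambda>0$.

For a finite class, the Bayesian mixture with a uniform prior gives $\Lambda=\log|\mathcal F|$. For $f(x,a)=\exp\langle\theta,\phi(x,a)\rangle$ with $\theta\in\mathbb R^d$, $\|\theta\|\le B$ and $\|\phi\|\le1$, the mixture over a $1/T$-net gives $\Lambda=d\log(1+2BT)+2$.

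Such forecasts need not come from any weight vector. Algorithm 3 fits weights to them, under the sampling distribution that the fitted weights themselves induce.

---

**Algorithm 3: FD-Fit**

Put $\eta=\min\{1/2,\ (K^{\bar s}\Lambda/T)^{1/(1+\bar s)}\}$. In each round:

1. Obtain $\hat P$ from the forecaster.
2. Find a positive probability vector $q$ such that $\pi=(1-\eta)q+\eta\mathbf 1/K$ and $Q_{ab}=q_a^s/(q_a^s+q_b^s)$ satisfy
$$\sum_b\pi_b(\hat P_{ab}-Q_{ab})=0\qquad\text{for every }a. \tag{1}$$
3. Draw both arms independently from $\pi$, and pass the outcome to the forecaster.

---

**Theorem 6.** *System (1) always has a solution. Under Assumption 5, for a constant $C_\gamma$ depending only on $\gamma$, FD-Fit satisfies*
$$\mathbb E[\mathrm{FR}_T]\le\begin{cases}C_\gamma\sqrt{KT\Lambda},&\gamma\ge1,\\ C_\gamma(KT)^{1/(1+\gamma)}\Lambda^{\gamma/(1+\gamma)},&\gamma<1.\end{cases}$$

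By Theorem 1, this is tight for the worst class of a given finite size whenever $\gamma\le1$. For $\gamma>1$ it is tight in $T$ and $\log|\mathcal F|$. For linear scores, the dependence on $B$ is logarithmic, although the weights may differ by a factor $e^{2B}$.

**Remark 7.** Theorem 6 does not imply Theorem 3. With $K$ free weights, the mixture has $\Lambda$ of order at least $K$, which loses a factor $\sqrt K$. Also, we obtain a solution of (1) from Brouwer's theorem and make no claim about the time needed to find it.

## 6 Conclusion & Future Work

We determined the minimax regret of calibrated fairness under Plackett–Luce duels, with and without contexts, for weights of arbitrary range. We also showed that exact smooth fairness is compatible with $\widetilde O(\sqrt T)$ regret.

Several questions remain. We do not know whether the additive $K\log^2K$ term is necessary. Our bounds do not determine the optimal dependence on $K$ under smooth fairness or for $\gamma>1$. It would also be useful to solve (1) in polynomial time.

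## A Proofs of the Theorems

The symbol $\lesssim$ hides absolute constants, and $\lesssim_\gamma$ hides constants depending only on $\gamma$. Let $\sigma(x)=1/(1+e^{-x})$ and
$$h(x,y)=(\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2.$$
We use the standard inequality $h(x,y)\le\mathrm{kl}(x,y)$, where $\mathrm{kl}$ is the Bernoulli relative entropy.

### A.1 Proof of Theorem 1

Put $s=1/\gamma$ and $n=\lfloor T/N\rfloor$. Present the $N$ contexts in consecutive blocks of $n$ rounds, and ignore any remaining rounds. Fix $u,\epsilon\in(0,1]$ with
$$2ns^2\epsilon^2u^{1+s}\le(K-1)^s. \tag{2}$$
For $\zeta\in\{0,1\}^N$, define
$$f_\zeta(x,1)=1,\qquad f_\zeta(x,a)=\Big(\frac{u(1+\epsilon\zeta_x)}{2(K-1)}\Big)^s\quad(a\ge2).$$
In context $x$, the target probability of arm $1$ is $(1+u(1+\epsilon\zeta_x)/2)^{-1}$. Its two possible values differ by at least $u\epsilon/6$.

Fix $x$ and all bits other than $\zeta_x$. Let $R_0$ and $R_1$ be the expected regrets in block $x$ under the two values of $\zeta_x$. We claim that
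$$R_0+R_1\ge nu\epsilon/12. \tag{3}$$
This is immediate if $R_0>nu/2$, so assume otherwise.

Only duels in block $x$ between arm $1$ and another arm depend on $\zeta_x$. When $\zeta_x=0$, the other arms have total target mass at most $u/2$. Adding the two marginals shows that the expected number of these duels is at most $nu+2R_0\le2nu$.

For each such duel, the two log-odds differ by at most $s\epsilon$. Between them, $\sigma'(\theta)\le e^\theta\le(u/(K-1))^s$. Hence the relative entropy of one outcome is at most $\frac12s^2\epsilon^2(u/(K-1))^s$.

By the chain rule and (2), the two laws of the history through block $x$ have relative entropy at most $1/2$. Pinsker's inequality bounds their total variation distance by $1/2$. In each round of the block, the two expected errors in the probability assigned to arm $1$ therefore sum to at least $(u\epsilon/6)/2$. This proves (3).

Averaging over $\zeta$ and using $Nn\ge T/2$ gives regret at least $Tu\epsilon/48$ for some $\zeta$. Choose
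$$u=1,\quad\epsilon=\min\Big\{1,\ \gamma\sqrt{(K-1)^s/(2n)}\Big\}\qquad\text{if }\gamma\ge1,$$
$$\epsilon=\gamma/\sqrt2,\quad u=\min\Big\{1,\ \big((K-1)^s/n\big)^{1/(1+s)}\Big\}\qquad\text{if }\gamma<1.$$
Both choices satisfy (2). The theorem follows from $K-1\ge K/2$ and $n\le T/N$.

When $u=1$, the bound $2nu$ on the number of informative duels is automatic. The argument then applies to any distribution determined by the history, which proves Remark 2. ∎

### A.2 Proof of Theorem 3

We may assume that $T\ge K$, and that $T$ exceeds the maximum length of the grouping phase. That length is
$$O(K\log^2(2T))=O\big(K\log^2(2K)+\sqrt{KT}\big),$$
and we charge regret one to each of its rounds.

*Part 1: The groups and the tree.*

There are at most $2T^2$ matches. By Hoeffding's inequality, with probability at least $1-1/T$, every match estimates its winning probability to within $0.01$. The complement contributes at most one to the expected regret. From now on, fix an outcome of the grouping phase in which all matches are accurate.

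Let $m_j$ be the largest weight in $U$ when $C_j$ is formed. A successful challenger is heavier than the champion, and an unsuccessful one has at most twice its weight. The final champion thus has weight at least $m_j/2$.

An included arm has odds at least $0.09/0.91>1/11$ against this champion. An excluded arm has odds below $0.11/0.89<1/8$. Hence
$$m_j/22\le\nu_a\le m_j\quad(a\in C_j),\qquad m_{j+1}\le m_j/8. \tag{4}$$

The discarded arms have target mass at most $K\cdot8^{-\lceil\log_8(KT)\rceil}\le1/T$. At a total cost of at most one, replace $p$ by its conditional distribution on the retained arms. Rescale the weights so that $\nu=p$ on those arms. Define
$$M_j=p(C_j),\qquad\lambda_j=M_j/K_j,\qquad u_a=p_a/\lambda_j\ \ (a\in C_j),\qquad\omega_j=\lambda_j/\lambda_{\mathrm{pa}(j)}.$$
By (4),
$$u_a\in[1/22,22],\qquad\lambda_j\lesssim8^{-j},\qquad\lambda_1\ge\frac1{22K},\qquad\omega_j\le\bar\omega_j<3.$$

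The tree has two properties.

(a) *A node has at most two children in each size class.* If $2\le j\le j'-2$ and $\kappa_j=\kappa_{j'}$, then $\mathrm{pa}(j')\ge j>\mathrm{pa}(j)$, so $j$ and $j'$ are not siblings. Summing geometric series gives
$$\sum_{j:\mathrm{pa}(j)=i}\beta_j\le10,\qquad\sum_{j:\mathrm{pa}(j)=i}\sqrt{\beta_j}\le16.$$

(b) *If $l$ is a descendant of $j\ge2$, then $K_l<2K_j$, and the product of the $\bar\omega$ over the edges from $j$ to $l$ is at most $0.6^{l-j}$.* Along each of these edges the size class does not increase, and the index grows by some $d\ge2$. For such $d$ we have $22\cdot8^{-d}\le0.6^d$. In particular, the children of a node $i\ge2$ have total mass $O(M_i)$.

*Part 2: The marginals played in an epoch.*

The constraint $\theta\in\Theta_j$ gives $\hat u_a\in[1/484,484]$. Thus $q_a\ge\hat M_j/(484K_j)$ for $a\in C_j$ in every epoch.

Split each $\rho_j$ and $r_j$ into the term involving $\hat M$ and the terms involving $\varepsilon$. By (a), the terms of the first kind contribute at most $7c\hat M_j/K_j\le q_a$ to $w_a$. The terms of the second kind sum to at most $12c\varepsilon$. Therefore $\|w\|_1\le19c<1$, so the algorithm is well defined, and $\|(w-q)_+\|_1\le\varepsilon$.

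The two marginals equal a common vector $\pi$. Since $\|(q-w)_+\|_1\ge1-\|w\|_1$, we have $\pi\le\max\{w,q\}$ coordinatewise. Consequently
$$\mathrm{TV}(\pi,q)\le\varepsilon. \tag{5}$$

*Part 3: The estimators.*

Condition on the past and on the sequence of options chosen in the epoch. The duels of each option are then i.i.d., and different options are independent. Let
$$e_j=\frac1{K_j}\sum_{a\in C_j}|\hat u_a-u_a|.$$

**Lemma 8.** *If group $j$ has $N$ inner duels, then $\mathbb E[e_j]\lesssim\sqrt{K_j/(N+1)}$.*

*Proof.* By (4), the centered log-weights $\theta^*$ belong to $\Theta_j$. They minimize the expected logistic loss. On $\Theta_j$ we have $\sigma'(\theta_a-\theta_b)\ge1/500$, so the Hessian of this loss dominates
$$\frac1{500}\cdot\frac2{K_j}\big(I-\mathbf 1\mathbf 1^\top/K_j\big).$$
The loss is therefore $\alpha$-strongly convex on $\Theta_j$ with $\alpha=1/(250K_j)$. The stochastic gradients have squared norm at most $2$.

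Lemma 1 of [10] states the following. For an $\alpha$-strongly convex objective with unbiased gradients of second moment at most $G^2$, projected stochastic gradient descent with steps $1/(\alpha t)$ satisfies $\mathbb E\|\theta_t-\theta^*\|_2^2\le4G^2/(\alpha^2t)$. Here this gives $\mathbb E\|\theta_{N+1}-\theta^*\|_2^2\lesssim K_j^2/(N+1)$.

All coordinates are bounded, so
$$e_j\lesssim K_j^{-1}\|\theta_{N+1}-\theta^*\|_1\le K_j^{-1/2}\|\theta_{N+1}-\theta^*\|_2.$$
Jensen's inequality gives the claim. ∎

**Lemma 9.** *If $j$ has $N$ link duels and $i=\mathrm{pa}(j)$, then*
$$\mathbb E\big[|\hat\omega_j-\omega_j|\ \big|\ \hat u\big]\lesssim\omega_j(e_i+e_j)+\sqrt{\omega_j/(N+1)}.$$

*Proof.* For $N=0$, use $\omega_j\lesssim\sqrt{\omega_j}$. Otherwise put
$$X^*=\mathbb E[u_A\mathbf 1\{B\text{ wins}\}]=\lambda_j\,\mathbb E\frac{u_Au_B}{p_A+p_B},\qquad V^*=\mathbb E[u_B\mathbf 1\{A\text{ wins}\}]=\lambda_i\,\mathbb E\frac{u_Au_B}{p_A+p_B}.$$
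Then $X^*=\omega_jV^*$. By (4), $p_B/p_A<3$, so $V^*\ge1/4$. Since also $\omega_j\le\bar\omega_j$,
$$|\hat\omega_j-\omega_j|\le4|X_j-X^*|+4\omega_j|V_j-V^*|.$$
For every pair, $B$ wins with probability at most $p_B/p_A\le484\,\omega_j$. Given $\hat u$, the average $X_j$ thus has bias $O(\omega_je_i)$ and variance $O(\omega_j/N)$. Likewise, $V_j$ has bias at most $e_j$ and variance $O(1/N)$. The claim follows from $\omega_j<3$. ∎

*Part 4: The error recursion.*

Let $\Delta=\mathrm{TV}(p,q)$ at the start of an epoch, and let $\Delta'$ be its value after the update. Rescale the $\hat\lambda_j$ so that $\hat\lambda_1=\lambda_1$, which does not change the new $q$. Normalizing a nonnegative vector at most doubles its $\ell_1$ distance to $p$, and $\hat u$ has mean one on each group. Hence
$$\Delta'\le\sum_lK_l|\hat\lambda_l-\lambda_l|+\sum_jM_je_j.$$

Telescope the product along the path from the root to $l$, using true ratios above each edge and estimated ratios below it. By (b),
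$$|\hat\lambda_l-\lambda_l|\le\sum_j\lambda_{\mathrm{pa}(j)}\,|\hat\omega_j-\omega_j|\,0.6^{l-j},$$
where $j$ runs over the nodes of the path other than the root. Using (b) again,
$$\sum_lK_l|\hat\lambda_l-\lambda_l|\le5\sum_{j\ge2}K_j\lambda_{\mathrm{pa}(j)}|\hat\omega_j-\omega_j|.$$

Now average over the options chosen, keeping the past fixed. A count $N\sim\mathrm{Bin}(n,r)$ satisfies $\mathbb E[(N+1)^{-1/2}]\le(nr)^{-1/2}$. Lemma 9 and the last statement in (b) give
$$\mathbb E\Delta'\lesssim\sum_jM_j\,\mathbb Ee_j+\mathbb Ee_1+\sum_{j\ge2}\sqrt{\frac{K_j\lambda_{\mathrm{pa}(j)}M_j}{nr_j}}. \tag{6}$$
Lemma 8 gives $\mathbb Ee_j\lesssim\sqrt{K_j/(n\rho_j)}$. Put $\delta_j=|\hat M_j-M_j|$, so that $\delta_j\le\Delta$ and $\sum_j\delta_j\le2\Delta$. We bound the three terms of (6) in turn.

For the first, $M_j/\rho_j\lesssim1+\delta_jK/(\varepsilon K_j)$. By Cauchy–Schwarz and $K/n=\varepsilon^2$,
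$$\sum_jM_j\,\mathbb Ee_j\lesssim\sum_j\sqrt{M_j}\sqrt{K_j/n+\varepsilon\delta_j}\le\sqrt{\varepsilon^2+2\varepsilon\Delta}.$$

For the second, $K_1\le22KM_1$ and $M_1/\rho_1\lesssim1+\Delta/\varepsilon$. Thus $\mathbb Ee_1\lesssim\sqrt{\varepsilon^2+\varepsilon\Delta}$.

For the third, let $i=\mathrm{pa}(j)$. We have
$$\lambda_iM_j\lesssim8^{-i}\min\{M_i,M_j\}.$$
For $i\ge2$ this follows from $\lambda_i\lesssim8^{-i}$ and $M_j\lesssim M_i$. For $i=1$ it follows from $\lambda_1M_j\le\min\{M_1,M_j\}$. Also $\min\{M_i,M_j\}\le\min\{\hat M_i,\hat M_j\}+\Delta$ and $K_j/\beta_j=K\beta_j$. Therefore
$$\frac{K_j\lambda_iM_j}{nr_j}\lesssim\beta_j\varepsilon^2\,8^{-i}\Big(1+\frac{2^i\Delta}{\varepsilon}\Big)\le\beta_j4^{-i}(\varepsilon^2+\varepsilon\Delta).$$
By (a), the square roots sum to $O(\sqrt{\varepsilon^2+\varepsilon\Delta})$.

We have shown that $\mathbb E[\Delta'\mid\text{past}]\le C_1\sqrt{\varepsilon^2+\varepsilon\Delta}$ for an absolute constant $C_1\ge1$. Let $z_k$ be the expectation of $\Delta/\varepsilon$ in epoch $k$. Then $z_1\le1$, and Jensen's inequality gives
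$$z_{k+1}\le\sqrt2\,C_1\sqrt{1+z_k}.$$
By induction, $z_k\le4C_1^2$ for all $k$. Together with (5), this shows that an epoch of length $n$ has expected regret $O(n\varepsilon)=O(\sqrt{Kn})$. The lengths double and are at most $2T$, so the epochs contribute $O(\sqrt{KT})$ in total. ∎

### A.3 Proof of Theorem 4

*Part 1: Smooth fairness.*

For the first $N$ outcomes of a fixed pair, the Chernoff bound gives $\mathbb P(N\,\mathrm{kl}(\bar P_{ab},P_{ab})>\ell)\le2e^{-\ell}$. A union bound over pairs and $N\le T$ shows that $p\in\mathcal C$ in all rounds with probability at least $1-\delta$. Work on this event.

We have $0\le g(S)\le g_p(S)$ for all $S$. If $p_a\ge p_b$, it follows that
$$0\le v_a-v_b=\sum_{S:\,a\in S,\ b\notin S}g(S)\le p_a-p_b.$$
Hence $0\le\pi_a-\pi_b\le p_a-p_b$.

Exchanging the quality distributions of $a$ and $b$ exchanges $p_a$ and $p_b$. It changes the joint law of the qualities by at most $2d_{ab}$ in total variation. So $|p_a-p_b|\le2d_{ab}$, which proves smooth fairness.

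*Part 2: Fairness regret.*

Fix a round, and let $a^*$ be an arm of largest weight. By Part 1, $\pi_{a^*}\ge1/K$. Put $D=\sum_S(g_p(S)-g(S))$ and $y=KD$. The identity
$$p-\bar\pi=\sum_S\big(g_p(S)-g(S)\big)\Big(\mathbf 1_S-\frac{|S|}K\mathbf 1\Big)$$
gives $\|p-\bar\pi\|_\infty\le D$. Consequently
$$\mathrm{TV}(p,\pi)\le\eta+\min\{1,y\},\qquad\frac{p_a}{\pi_a}\le2+\frac y\eta,\qquad\frac{p_{a^*}}{\pi_{a^*}}\le2+y. \tag{7}$$
Define
$$W=\sum_{a\ne a^*}\frac{\pi_a\pi_{a^*}\,\ell}{\max\{N_{aa^*},1\}},\qquad Z=\frac{K^3W}\eta.$$
We claim that
$$\min\{1,y\}\lesssim\eta+Z. \tag{8}$$
If some $N_{aa^*}<400\ell$, then $W\ge\eta/(400K^2)$ and (8) holds. Assume otherwise.

Take $q\in\mathcal C$ and $a\ne a^*$. Write $Q=q_a/(q_a+q_{a^*})$ and $P=P_{aa^*}\le1/2$. Then $|\sqrt Q-\sqrt P|\le2\sqrt{\ell/N_{aa^*}}\le0.1$. So $Q\le2/3$, and the two odds differ by at most $6|Q-P|$. Since $P\le p_a/p_{a^*}$, the vector $x=(p_{a^*}/q_{a^*})q$ satisfies
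$$|x_a-p_a|\le\xi_a:=C_2\Big(\sqrt{\frac{p_ap_{a^*}\ell}{N_{aa^*}}}+\frac{p_{a^*}\ell}{N_{aa^*}}\Big)$$
for an absolute constant $C_2$. Put $\xi_{a^*}=0$, $\Xi=\sum_a\xi_a$ and $J=\bigcup_a[p_a-\xi_a,\,p_a+\xi_a]$.

For each $S$ with $g_p(S)>0$, let $I_S=(\max_{b\notin S}p_b,\ \min_{a\in S}p_a)$. These intervals are disjoint subsets of $[0,1]$. Every point of $I_S\setminus J$ lies below all $x_a$ with $a\in S$ and above all other coordinates of $x$. As $\|x\|_1\le1+\Xi$,
$$g_q(S)\ge\frac{|I_S\setminus J|}{1+\Xi}\ge|I_S|-|I_S\cap J|-\Xi|I_S|.$$
Taking the infimum over $q$ and summing over $S$ gives $D\le3\Xi$. By (7) and Cauchy–Schwarz,
$$y\le3K\Xi\lesssim\sqrt{(2+y)(2\eta+y)Z}+(2+y)Z.$$
If $y\ge1$, dividing by $y$ shows that $Z$ is at least a positive constant. If $y<1$, the AM–GM inequality gives $y\lesssim\eta+Z$. This proves (8).

The pair $\{a,a^*\}$ is played with probability $2\pi_a\pi_{a^*}$. Summing the harmonic series over its plays gives $\mathbb E\sum_tW_t\le K\ell(2+\log T)\lesssim K\ell^2$. Therefore
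$$\mathbb E[\mathrm{FR}_T]\lesssim\delta T+\eta T+K^4\ell^2/\eta.$$
If $\eta<1/2$, this is $O(K^2\ell\sqrt T)$. Otherwise the same bound follows from $\mathrm{FR}_T\le T$. ∎

### A.4 Proof of Theorem 6

*Part 1: Existence of a solution.*

For a probability vector $\pi$ with all entries at least $\eta/K$, consider
$$\theta\mapsto\sum_{a,b}\pi_a\pi_b\hat P_{ab}\log(1+e^{\theta_b-\theta_a}).$$
This function is strictly convex and coercive on $\{\sum_a\theta_a=0\}$. Its unique minimizer there, $\theta(\pi)$, is continuous in $\pi$. The function is invariant under adding a constant to $\theta$, so its full gradient vanishes at $\theta(\pi)$. That is,
$$\sum_b\pi_b\big(\hat P_{ab}-\sigma(\theta_a-\theta_b)\big)=0\qquad\text{for every }a.$$
Let $q(\pi)\propto e^{\gamma\theta(\pi)}$. By Brouwer's theorem, $\pi\mapsto(1-\eta)q(\pi)+\eta\mathbf 1/K$ has a fixed point. The corresponding $q$ solves (1).

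*Part 2: From prediction error to fairness.*

**Lemma 10.** *Let $0<\eta\le1/2$, let $q$ solve (1), and put $\tau=\eta/K$ and $H=\sum_{a,b}\pi_a\pi_b\,h(P_{ab},\hat P_{ab})$. Then*
$$\mathrm{TV}(p,q)\lesssim_\gamma\eta+\tau^{-\bar s}H.$$

*Proof.* Put $z_a=s\log(p_a/q_a)$. Since $P_{ab}=p_a^s/(p_a^s+p_b^s)$, the log-odds of $P_{ab}$ and $Q_{ab}$ differ by $z_a-z_b$. Let $\tilde z_a$ be $z_a$ clipped to $[-1,1]$, and put $t_{ab}=\tilde z_a-\tilde z_b$.

If $z_a\ge z_b$, then $0\le t_{ab}\le\min\{2,z_a-z_b\}$, and
$$P_{ab}-Q_{ab}=P_{ab}(1-Q_{ab})\big(1-e^{-(z_a-z_b)}\big)\ge\tfrac13t_{ab}P_{ab}(1-Q_{ab}). \tag{9}$$
In this case $P_{ab}(1-Q_{ab})$ is at least both $P_{ab}(1-P_{ab})$ and $Q_{ab}(1-Q_{ab})$. Define
$$G=\sum_{a,b}\pi_a\pi_b\,t_{ab}(P_{ab}-Q_{ab}).$$
Its terms are nonnegative and symmetric in $a$ and $b$.

We first bound $G$. The matrix $\hat P-Q$ is antisymmetric, so (1) gives $\sum_{a,b}\pi_a\pi_bt_{ab}(\hat P_{ab}-Q_{ab})=0$. We may therefore replace $Q$ by $\hat P$ in the definition of $G$. Factoring a difference of squares gives
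$$|x-y|\le2\sqrt{\min\{x,1-x\}\,h(x,y)}+h(x,y)\le\sqrt{8x(1-x)h(x,y)}+h(x,y).$$
By (9), $\sum_{a,b}\pi_a\pi_bt_{ab}^2P_{ab}(1-P_{ab})\le3G$. Cauchy–Schwarz now yields $G\le\sqrt{24GH}+2H$, and hence
$$G\le28H. \tag{10}$$

Next let $S=\{a:p_a>q_a\}$. Then
$$\mathrm{TV}(p,q)=\sum_{a\in S,\ b\notin S}(p_aq_b-q_ap_b).$$
For these pairs $z_a>0\ge z_b$, so $t_{ab}\ge\min\{1,z_a-z_b\}$. Each summand satisfies
$$p_aq_b-q_ap_b=p_aq_b\big(1-e^{-\gamma(z_a-z_b)}\big)\le p_aq_b\min\big\{1,\ \max(1,\gamma)\,t_{ab}\big\}.$$
Pairs with $p_a<\tau$ or $q_b<\tau$ contribute at most $2\eta$. We divide the other pairs into two cases, and use $\pi_a\ge\max\{\tau,q_a/2\}$ in both.

*Case 1: $z_a\le1$.* Here $\tau\le p_a\le e^\gamma q_a$. Write $q_-=\min\{q_a,q_b\}$ and $q_+=\max\{q_a,q_b\}$, so that $q_-\ge e^{-\gamma}\tau$. We have $Q_{ab}(1-Q_{ab})\ge\frac14(q_-/q_+)^{\bar s}$. With sums taken over the pairs in this case, (9) gives
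$$\sum q_aq_b\,t_{ab}^2\,(q_-/q_+)^{\bar s}\le48G.$$
Each arm occurs in at most $K$ pairs, so
$$\sum q_aq_b\,(q_+/q_-)^{\bar s}=\sum q_+^{1+\bar s}q_-^{1-\bar s}\le K(e^{-\gamma}\tau)^{1-\bar s}\lesssim_\gamma\eta\,\tau^{-\bar s}.$$
By Cauchy–Schwarz, these pairs contribute
$$\lesssim_\gamma\sqrt{\eta\,\tau^{-\bar s}G}\le\eta+\tau^{-\bar s}G.$$

*Case 2: $z_a>1$.* Here $t_{ab}\ge1$. Since $p_b\le q_b$,
$$P_{ab}\ge\tfrac12\min\{1,p_a/q_b\}^{\bar s},\qquad1-Q_{ab}\ge\tfrac12\min\{1,q_b/q_a\}^{\bar s}.$$
If $q_a\le q_b$, then
$$\pi_aP_{ab}(1-Q_{ab})\ge\tau p_a^{\bar s}/4\ge\tau^{\bar s}p_a/4.$$
If $q_a>q_b$, then $p_a>q_b$ as well, and
$$\pi_aP_{ab}(1-Q_{ab})\ge q_a(q_b/q_a)^{\bar s}/8\ge q_b^{\bar s}/8\ge\tau^{\bar s}p_a/8.$$
By (9), these pairs therefore contribute at most $\sum p_aq_b\le48\,\tau^{-\bar s}G$.

Adding the contributions and applying (10) proves the lemma. ∎

*Part 3: Fairness regret.*

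In round $t$, the forecaster's conditional expected excess loss is $\sum_{a,b}\pi_a\pi_b\,\mathrm{kl}(P_{ab},\hat P_{ab})\ge H_t$. Assumption 5 thus gives $\mathbb E\sum_tH_t\le\Lambda$. Both marginals equal $\pi$, and $\mathrm{TV}(\pi,q)\le\eta$. By Lemma 10,
$$\mathbb E[\mathrm{FR}_T]\lesssim_\gamma\eta T+(K/\eta)^{\bar s}\Lambda.$$
If $\eta<1/2$, both terms equal $(KT)^{\bar s/(1+\bar s)}\Lambda^{1/(1+\bar s)}$. If $\eta=1/2$, this quantity is at least $T/2$, and the bound follows from $\mathrm{FR}_T\le T$. Substituting $\bar s=\max\{1,1/\gamma\}$ gives the two stated rates. ∎
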